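# LevelFix and AuditFix: The Price of Interdependence and the Value of Loops in Budget Limited Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to spend a hard budget $B$ on interdependent crowdsourcing tasks of unknown difficulty. The workflow is a directed acyclic graph of depth $D$, answer sets are finite, responses are independent, and on correct inputs the correct answer is the most probable response. By Hoeffding's inequality, an agent that knew the difficulties could guarantee error $e^{-B/H+o(B)}$, where $H$ is the total difficulty. We determine how much of this exponent survives without that knowledge, and whether it helps to loop back to earlier tasks, an extension proposed by the authors of BudgetFix.

On every workflow, the largest fraction of this exponent that can be guaranteed for all crowds is exactly $1/D$, with or without loops. More generally, consider guarantees that depend on the difficulty of each phase and satisfy certain smoothness and convexity conditions. One explicit inequality decides which of them are attainable on all workflows of depth $D$, and a loop-free algorithm attains them all.

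Loops matter when many pipelines share the budget. In the limit of many pipelines, with each task holding a vanishing share of $H$, loop-free algorithms still lose the factor $D$ in the worst case, while a looping algorithm loses nothing.

**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]

**General Terms:** Algorithms, Reliability, Theory

**Keywords:** crowdsourcing workflows, fixed budget, error exponents, loops

## 1. INTRODUCTION

Many crowdsourcing jobs are divided into phases, with the answers of one phase defining the questions of the next. In Find-Fix-Verify (FFV) [3], for example, workers locate a mistake, correct it, and judge the correction. The agent running such a workflow must divide its money among tasks whose difficulty it learns only by paying for responses.

Tran-Thanh et al. [1] posed this problem and proposed BudgetFix, which computes an allowance for each phase and then runs the phases once, in order. They suggested that returning to earlier phases could improve efficiency, and left its analysis open. This leaves two questions: what is the best accuracy that a budget can guarantee, and how much do loops add?

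We answer both in a model where responses are independent and the correct answer is the most probable of finitely many. Let $H$ be the total difficulty, defined in Section 3. An algorithm has *ratio* $\rho$ if its error is at most $e^{-B/(\rho H)+o(B)}$. Our contributions are as follows.

- **The price of interdependence.** On every workflow of depth $D$, the best ratio over all crowds is exactly $D$. Our loop-free algorithm, LevelFix, attains it.
- **The attainable guarantees.** Let $F$ be a regular function (Section 3.2) of the phase difficulties. The error exponent $F$ is attainable on all workflows of depth $D$ if and only if
$$\sum_{i=1}^D x_i\,F(x_1,\dots,x_i,0,\dots,0)\le 1\qquad\text{for all }x\ge0 .$$
LevelFix attains every such guarantee, and the converse holds even with loops.
- **The value of loops.** Suppose that disjoint pipelines of depth $D\ge2$ share the budget, and no task holds more than a share $\theta\le 1/(D+1)$ of $H$. Our looping algorithm, AuditFix, then has ratio $1+7\sqrt{(D+1)\theta}$. In contrast, for every fixed $\theta$ the best loop-free ratio on $r^D$ pipelines tends to $D$ as $r\to\infty$.

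The table collects the optimal ratios. Its last column is the limit as $r\to\infty$ and then $\theta\to0$.

| | Any workflow, all crowds | Many pipelines, no dominant task |
|---|---|---|
| Loop-free | $D$ | $D$ |
| Loops allowed | $D$ | $1$ |

AuditFix does not need workers to detect upstream mistakes. Its gain comes from seeing how hard the later tasks are before the spending on earlier ones becomes final.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 analyses the algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. RELATED WORK

**Budgeted Crowdsourcing.** Order-optimal budgets are known for independent labelling tasks [4, 5]. BudgetFix [1] treats one FFV workflow, and Budgeteer [2] divides a budget among several. The constants in the error bound of [1, Theorem 4] do not involve the response distributions. No such bound can hold for all distributions allowed there, since instances with different correct answers can be arbitrarily close. Our guarantees therefore depend on difficulty, and we use none of the results of [1].

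**Fixed-Budget Identification.** With one phase of yes/no tasks, our problem is the thresholding bandit. The APT algorithm [6] samples the task with the least evidence. Ouhamma et al. [7] prove ratio 4 for a variant that returns the answers held when the least evidence was greatest. Both of our algorithms build on the APT rule, and AuditFix also uses that output rule.

In best-arm identification, unknown difficulty costs a logarithmic factor [8], and the best informed allocation cannot in general be matched [9, 10]. Our ratio is Degenne's difficulty ratio [9]. Our lower bounds use the one-coordinate flips of [8, 9] and the change of measure of Lai and Robbins [16].

Komiyama et al. describe minimax exponents for best-arm identification through an intractable dynamic program [11], and within a factor of two through a one-shot game [12]. The latter paper also exploits the improbability of estimates that change during a run, as does our Lemma 1. Balagopalan et al. [13] convert fixed-confidence algorithms into fixed-budget ones with a logarithmic loss. These works do not address dependency depth or loop-free execution.

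**Backtracking.** Feige et al. [14] use backtracking to remove logarithmic overheads when the noise level is known. Zhao et al. [15] study the cost of stage-local sampling and of verification in language-model agents. Our question is different, since it concerns the exponent when difficulties are unknown.

## 3. PROBLEM DEFINITION

### 3.1 Workflows and Crowds

A *workflow* is a directed acyclic graph of $m$ tasks. Task $u$ has between 2 and $k$ possible answers, and each response to it costs $c_u>0$. An *input* of $u$ consists of one answer for each of its parents. The *phase* of $u$ is the number of tasks on a longest path ending at $u$, and the *depth* $D$ is the largest phase. A *pipeline* is a directed path.

A *crowd* specifies a response distribution for every task and input.

**Assumption 1.** Each purchase returns a fresh, independent draw from the distribution of the chosen task and input.

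**Assumption 2.** Each distribution has a unique mode. The *correct solution* is obtained by visiting the tasks in topological order and giving each its mode on the input formed by its parents' correct answers.

These extend the mode and majority assumptions of [1] to every task. For FFV, they add the requirement that the right fix is the most probable one.

Let $\Delta_u$ be the difference between the two largest response probabilities of $u$ on its correct input. The *difficulty* of $u$ is
$$h_u=2c_u/\Delta_u^2\ \ge\ 2c_u .$$
Let $H_i$ be the total difficulty of phase $i$, let $H=\sum_iH_i$, and let $h_{\max}=\max_u h_u$. A crowd is *$\theta$-diffuse* if $h_{\max}\le\theta H$. Tasks may be arbitrarily hard on wrong inputs.

### 3.2 The Budget Limited Case

An algorithm knows the workflow and $B$, but not the crowd. It buys responses adaptively on inputs of its choice, never spends more than $B$, and outputs an answer for every task. It errs if any answer is wrong. Its *exponent* on a crowd is
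$$\liminf_{B\to\infty}\,-\tfrac1B\ln P(\text{error}).$$

An algorithm is *loop-free* if it never buys a response to a task after buying one for a descendant of that task. It may still pass on several candidates, or advance different pipelines at different speeds.

An agent that knows the difficulties can spend $Bh_u/H$ on each task $u$ and take plurality votes. Hoeffding's inequality then gives exponent at least $1/H$. For yes/no tasks with small margins, this is to first order the exponent of the best fixed split. An algorithm has *ratio $\rho$* on a class of crowds if its exponent is at least $1/(\rho H)$ on each of them.

More generally, a *guarantee* is a continuous function $F:[0,\infty)^D\to(0,\infty)$ that is nonincreasing in each coordinate. An algorithm *attains* $F$ on a workflow if its exponent is at least $F(H_1,\dots,H_D)$ for every crowd. The *cost* of $F$ is
$$A(F)=\sup_{x\ge0}\ \sum_{i=1}^D x_i\,F(x_1,\dots,x_i,0,\dots,0).$$
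We call $F$ *regular* if:

1. it is continuously differentiable, with negative partial derivatives;
2. $1/F$ is convex in each coordinate separately; and
3. $\partial_iF$ is nondecreasing in $x_j$ whenever $j>i$.

For example, $F(x)=E(x_1+\dots+x_D)$ is regular if $E$ is smooth, $E'<0$, and both $E$ and $1/E$ are convex. Its cost is the largest area of a $D$-step staircase under the graph of $E$.

## 4. THE LevelFix AND AuditFix ALGORITHMS

Throughout, we write
$$M=\lfloor B/c_{\min}\rfloor,\qquad \Lambda=mk(M+1),\qquad \sigma=\sqrt{\ln\Lambda}.$$
We use Hoeffding's lemma [17]: if $X\in[-b,b]$ has mean $\mu$, then $\mathbb E e^X\le e^{\mu+b^2/2}$. Consequently, a sum of $n$ independent variables in $[-1,1]$ falls at least $t$ below its mean with probability at most $e^{-t^2/(2n)}$.

### 4.1 Measuring Evidence

Given $n$ responses to one task on one input, let $S(n)$ be the lead of the most frequent answer over the runner-up. Their *evidence* is $q(n)=S(n)^2/(2n)$, with $q(0)=0$.

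For the analysis, draw in advance $M$ responses to each task $u$ on its correct input. Among the first $n$, let $S_u^*(n)$ be the count of the correct answer minus the largest count of a wrong answer. Define
$$Z_u=\max_{1\le n\le M}\frac{(n\Delta_u-S_u^*(n))_+}{\sqrt{2n}},\qquad \ell_u=(Z_u-\sigma)_+^2,$$
$$Y_u=\max\{\,q_u(n')+nc_u/h_u:\ 0\le n'\le n\le M,\ S_u^*(n)\le0\,\}.$$
These variables measure how misleading the responses are, and they are independent across tasks.

We always have $S^*\le S$, and $S\le-S^*$ when $S^*\le0$. Since $c_u/h_u=\Delta_u^2/2$, it follows that for all $n\le M$,
$$\sqrt{nc_u/h_u}\le Z_u+\sqrt{q_u(n)},\tag{1}$$
$$\sqrt{nc_u/h_u}+\sqrt{q_u(n)}\le Z_u\qquad\text{if }S_u^*(n)\le0.\tag{2}$$

**LEMMA 1.** *For all $z>0$ and all real $t$,*
$$P(Z_u\ge z)\le kMe^{-z^2},\qquad P(Y_u\ge t)\le k^2(M+1)^2e^{-t},\qquad \mathbb E\,e^{\sum_u\ell_u}\le e .$$

PROOF. The first bound is Hoeffding's inequality, with a union bound over $n$ and the wrong answers. It implies
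$$\mathbb Ee^{\ell_u}\le1+\int_0^\infty 2ze^{z^2}kMe^{-(\sigma+z)^2}dz=1+\frac{kM}{2\sigma^2\Lambda}\le1+\frac1m .$$
Independence gives the third bound.

For the second, drop the subscript $u$, fix $n'\le n$, and put $\xi=(t-n\Delta^2/2)_+$. Consider the event that $q(n')\ge\xi$ and $S^*(n)\le0$. It is empty if $n'=0<\xi$. Otherwise put $\alpha=\sqrt{2\xi/n'}$, with $\alpha=0$ if $\xi=0$.

On this event, some answer $i$ leads all others by at least $\alpha n'$ at time $n'$. Also, at time $n$ some wrong answer $j$ has at least as many votes as the correct answer $*$. Fix $i$ and $j$. We give each response a score, writing $\mathbf 1_i$ for the indicator that it equals $i$.

- If $i\ne *$, each of the first $n'$ responses scores $\Delta(\mathbf 1_j-\mathbf 1_*)+\alpha(\mathbf 1_i-\mathbf 1_*)$. This has absolute value at most $\Delta+\alpha$ and mean at most $-(\Delta+\alpha)\Delta$.
- If $i=*$, let $\delta=\mathbb E[\mathbf 1_*-\mathbf 1_j]\ge\Delta$. Each of the first $n'$ responses scores $\delta(\mathbf 1_j-\mathbf 1_*)+\alpha(\mathbf 1_*-\mathbf 1_j)$. This has absolute value at most $|\alpha-\delta|$ and mean $(\alpha-\delta)\delta$.

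The remaining $n-n'$ responses are scored by the same formula with $\alpha=0$. In both cases, Hoeffding's lemma shows that the total score $X$ satisfies
$$\mathbb Ee^X\le e^{n'\alpha^2/2-n\Delta^2/2}=e^{\xi-n\Delta^2/2}.$$
On the event, $X\ge\alpha^2n'=2\xi$. Its probability is therefore at most $e^{-\xi-n\Delta^2/2}\le e^{-t}$. Now sum over $n',n,i,j$. □

### 4.2 Selecting the Number of Micro-Tasks Without Loops

LevelFix takes a regular guarantee $F$ and runs the phases in order. Each phase $j$ produces answers and an estimate $x_j$ of its own difficulty. Within a phase, the algorithm gradually raises a required level of evidence $\lambda$. A higher level indicates an easier phase, and lowers the phase's allowance.

At the start of phase $j$, define
$$g(x)=B\,F(x_1,\dots,x_{j-1},x,0,\dots,0),\qquad f=1/g .$$
The function $f$ is convex and $f'>0$, so $g$ decreases to zero. Moreover, $f(x)-xf'(x)$ is continuous, nonincreasing and positive at zero. Let $x^*\le\infty$ be the supremum of the points where it is positive. For $0<\lambda\le g(0)$, set
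$$x=\min\{x^*,g^{-1}(\lambda)\},\qquad N=xg(x),\qquad T=1/f'(x),\qquad s=N/T .$$
Here $N$ is the allowance.

As $\lambda$ rises, $N$ is continuous and nonincreasing, and reaches zero at $\lambda=g(0)$. Meanwhile $T$ is continuous and nondecreasing. We also have $s=xf'(x)/f(x)\in[0,1]$, and $\lambda\le g(x)$ with equality unless $s=1$.

The tangent to $f$ at $x$ gives $f(h)\ge(1-s)f(x)+sh/N$ when $s>0$. Convexity of $t\mapsto1/t$ then yields
$$g(h)\le\lambda+s\,(N/h-\lambda)\qquad\text{for all }h>0.\tag{3}$$
This also holds when $s=0$, since then $\lambda=g(0)$.

Let $b_u$ be the spending on $u$, and $b$ the spending in the current phase. A task is *open* if its evidence satisfies $q_u\le\lambda(1-b_u/T)$. The factor $1-b_u/T$ asks less of tasks that have already been expensive.

**Algorithm 1: LevelFix.** For $j=1,\dots,D$, using the answers already fixed as inputs:

1. Set $\lambda=\min\{1,g(0)\}$.
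2. While $b<N$:
   - If some task $u$ of the phase is open, buy a response to it. If this would make $b>N$, go to step 3 instead.
   - If no task is open, raise $\lambda$ continuously until one opens or $N=b$.
3. Fix a plurality answer for each task of the phase, and set $x_j=x$.

Fix $0<\varepsilon\le1$ and put $\kappa=\sigma^2/\varepsilon+2$. The algorithm does not use these numbers.

**LEMMA 2.** *Suppose that phase $j$, with task set $U$, runs on correct inputs. Using the final values of $\lambda,N,s$, let*
$$Q=s\left(\frac{N}{(1+\varepsilon)H_j}-\lambda-\kappa\right).$$
*Then $\sum_{u\in U}\ell_u\ge Q$. If the answer fixed for $v\in U$ is wrong, then also*
$$Y_v+\sum_{u\in U\setminus\{v\}}\ell_u\ge\lambda+Q-1 .$$

PROOF. Let $b_u^-$ be the spending on $u$ before its last purchase, or zero if there was none. Put $w_u=b_u^-/T\in[0,1)$ and $d_u=b_u^-/h_u$.

Task $u$ was open just before its last purchase, and neither $\lambda$ nor $T$ has decreased since. Its evidence was therefore at most $\lambda(1-w_u)$. By (1),
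$$(\sqrt{d_u}-\sigma)_+\le\sqrt{\ell_u}+\sqrt{(1-w_u)\lambda}.$$
For $w_u>0$, Cauchy–Schwarz bounds the square of the right side by $\ell_u/w_u+\lambda$. The square of the left side is at least $d_u/(1+\varepsilon)-\sigma^2/\varepsilon$. Hence
$$\ell_u\ge w_u\left(\frac{d_u}{1+\varepsilon}-\frac{\sigma^2}{\varepsilon}-\lambda\right),\tag{4}$$
which is trivial if $w_u=0$.

The phase ends with $N-\max_{u\in U}c_u\le b\le N$. Thus $\sum w_u\le s$ and $\sum b_u^-\ge N-2\sum_{u\in U}c_u\ge N-H_j$. With $\zeta=N/H_j$,
$$\sum_{u\in U} w_ud_u=\frac1T\sum_{u\in U}\frac{(b_u^-)^2}{h_u}\ge\frac1T\sum_{u\in U}(2\zeta b_u^--\zeta^2h_u)\ge s\left(\frac N{H_j}-2\right).$$
Summing (4) proves the first claim.

Now suppose that $v$ is answered wrongly, so $S_v^*\le0$ at the end. If the level was ever raised, then $v$ had evidence at least $\lambda(1-b_v/T)$ when the final level was reached. Otherwise $\lambda\le1$. In both cases,
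$$Y_v\ge\lambda\Big(1-\frac{b_v}T\Big)-1+\frac{b_v}{h_v}\ge\lambda-1+\frac{b_v}T\Big(\frac{b_v}{h_v}-\lambda\Big).$$
So $Y_v-\lambda+1$ satisfies the lower bound (4), with $b_v$ in place of $b_v^-$. The bounds on $\sum w_u$ and $\sum b_u^-$ survive this replacement, and the same summation applies. □

**THEOREM 1.** *Suppose that Assumptions 1–2 hold, $F$ is regular, and $A(F)\le1$. On every workflow of depth $D$, LevelFix is loop-free and spends at most $B$. For every crowd and every $0<\varepsilon\le1$, its error probability is at most*
$$(8\Lambda)^{4/\varepsilon^2}\exp\Big\{-B\,F\big((1+\varepsilon)^2H_1,\dots,(1+\varepsilon)^2H_D\big)\Big\}.$$
*In particular, it attains $F$.*

PROOF. The phases are run once, in order. Phase $j$ spends at most $Bx_jF(x_1,\dots,x_j,0,\dots,0)$, so the total is at most $B\,A(F)\le B$.

Write $\tilde H_j=(1+\varepsilon)^2H_j$, let $g_j$ be the function $g$ of phase $j$, and let $L_j$ be the sum of $\ell_u$ over that phase. By (3),
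$$Q\ge g_j(\tilde H_j)-\lambda+s\,(\varepsilon N/\tilde H_j-\kappa).\tag{5}$$

Call phase $j$ *good* if its answers are correct and $g_j(x_j)\ge\kappa/\varepsilon$. Suppose that the algorithm errs, and let $J$ be the first phase that is not good. Phases $1,\dots,J$ run on correct inputs.

We claim that $L_j\ge(g_j(\tilde H_j)-g_j(x_j))_+$ for $j<J$. This is trivial if $x_j\le\tilde H_j$. Otherwise $N/\tilde H_j\ge g_j(x_j)\ge\kappa/\varepsilon$, and the claim follows from Lemma 2, (5) and $\lambda\le g_j(x_j)$.

Now define
$$V_j=B\,F(x_1,\dots,x_j,\tilde H_{j+1},\dots,\tilde H_D).$$
By regularity condition 3, increasing coordinate $j$ lowers $F$ the most when the later coordinates are zero. Hence, for $j<J$,
$$V_{j-1}-V_j\le\big(g_j(\tilde H_j)-g_j(x_j)\big)_+\le L_j .$$
Since $V_{J-1}\le g_J(\tilde H_J)$, we obtain
$$\sum_{j<J}L_j\ge V_0-g_J(\tilde H_J).$$

In phase $J$, (5) gives $\lambda+Q\ge g_J(\tilde H_J)-\kappa$. Lemma 2 leaves two cases, in which the sums run over the whole workflow.

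- Some task $v$ of phase $J$ is wrong, and $Y_v+\sum_{u\ne v}\ell_u\ge V_0-\kappa-1$.
- We have $\lambda\le g_J(x_J)<\kappa/\varepsilon$, and $\sum_u\ell_u\ge V_0-\kappa-\kappa/\varepsilon$.

Both thresholds are at least $V_0-2\kappa/\varepsilon$. Apply Lemma 1, conditioning on the other tasks in the first case and using Markov's inequality in the second. The error probability is at most
$$e\,\big(mk^2(M+1)^2+1\big)e^{2\kappa/\varepsilon-V_0}\le2e^{1+4/\varepsilon}\Lambda^{2+2/\varepsilon^2}e^{-V_0}\le(8\Lambda)^{4/\varepsilon^2}e^{-V_0}.$$
Finally, let $B\to\infty$ and then $\varepsilon\to0$. □

**COROLLARY 1.** *On every workflow of depth $D$, a loop-free algorithm has ratio $D$ on the class of all crowds.*

PROOF. With budget $B$, run LevelFix with $F(x)=1/\big(D(1/B+\sum_ix_i)\big)$. This function is regular, and each of the $D$ terms in its cost is at most $1/D$. Apply the error bound of Theorem 1, and let $B\to\infty$ and then $\varepsilon\to0$. □

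### 4.3 Returning to Earlier Phases

With loops, the agent can keep a tentative solution to the whole workflow and always strengthen its weakest task. The danger is that a wrong early answer may create a very hard later question, which then absorbs the budget. AuditFix prevents this by making each such purchase pay for a small audit of its ancestors.

Suppose that each task has at most $a\ge1$ ancestors, and fix $0<\varepsilon\le1$. For every task and input, the algorithm stores the responses received and an account, initially empty.

**Algorithm 2: AuditFix.** Repeat the following round. When the next purchase would exceed $B$, stop and return the saved solution.

1. Form a tentative solution in topological order, giving each task a plurality answer among the responses stored for its current input.
2. Let $u$ be a task of least evidence on its current input, and call this evidence the *level*. If the level is at least as high as in every earlier round, save the tentative solution.
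3. Buy a response to $u$ on that input. This is a *main* purchase.
4. For each ancestor $v$ of $u$, add $\varepsilon c_u/a$ to the account of $v$ on its input from step 1. While that account holds at least $c_v$, use it to buy responses to $v$ on that input.

**THEOREM 2.** *Suppose that Assumptions 1–2 hold and each task has at most $a$ ancestors. Let*
$$K=\frac{4(a+2)}\varepsilon,\qquad \bar H=(1+\varepsilon)^2H+Kh_{\max},\qquad R=K(\sigma^2H+mc_{\max}).$$
*Then AuditFix errs with probability at most $2\Lambda e^{-(B-R)/\bar H}$, so its exponent is at least $1/\bar H$. If $(a+2)\theta\le1$, the choice $\varepsilon=\sqrt{(a+2)\theta}$ gives ratio $1+7\sqrt{(a+2)\theta}$ on $\theta$-diffuse crowds.*

PROOF. We may assume that $t=(B-R)/\bar H$ is positive.

Suppose first that some round has level at least $t$ and the output is wrong. When the output was saved, its topologically first wrong task $v$ had the correct input, $S_v^*\le0$, and evidence at least $t$. By (2), $Z_v^2\ge t$. This case has probability at most $mkMe^{-t}$.

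Suppose instead that every round has level below $t$. We bound the main purchases in two groups.

*Correct inputs.* Apply (1) just before the last main purchase for $u$ on its correct input. It shows that such purchases cost at most $h_u(\sqrt t+Z_u)^2+c_u$ in total.

*Wrong inputs.* Blame each such purchase on a topologically first ancestor $v$ whose tentative answer is wrong. This $v$ has its correct input, and $S_v^*\le0$. Consider the start of the last round blamed on $v$. By (2), at most $h_vZ_v^2$ has been spent on the correct input of $v$. The account for that input holds less than $c_v$, and has received at least $\varepsilon/a$ times all the spending previously blamed on $v$. So the total blamed on $v$ is at most
$$\frac a\varepsilon\,(h_vZ_v^2+c_v)+c_{\max}.$$

Audits cost at most $\varepsilon$ times the main purchases, and the algorithm spends more than $B-c_{\max}$. Therefore
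$$B\le(1+\varepsilon)\sum_u h_u\Big[(\sqrt t+Z_u)^2+\frac a\varepsilon Z_u^2\Big]+\Big(5+\frac{2a}\varepsilon\Big)mc_{\max}.$$
Using $(\sqrt t+Z_u)^2\le(1+\varepsilon)t+(1+1/\varepsilon)Z_u^2$ and $Z_u^2\le2\ell_u+2\sigma^2$, we get
$$B\le(1+\varepsilon)^2Ht+Kh_{\max}\sum_u\ell_u+R .$$
Since $B=\bar Ht+R$, this forces $\sum_u\ell_u\ge t$. By Lemma 1, that has probability at most $e^{1-t}$.

The two cases together have probability at most $2\Lambda e^{-t}$, and $R=O(\ln B)$. For the last claim, $\bar H/H\le(1+\varepsilon)^2+4\varepsilon\le1+7\varepsilon$. □

## 5. OPTIMALITY

### 5.1 The Minimum Spending on a Task

Name two answers of each task 0 and 1. Given numbers $h_u\ge2c_u$, define a *reference crowd* as follows. On the all-zero input, which includes the empty input, task $u$ returns 0 with probability $(1+\Delta_u)/2$ and 1 otherwise, where $\Delta_u=\sqrt{2c_u/h_u}$. On any other input it always returns 1. The correct solution is all zero, and the difficulties are $h_u$.

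To *flip* task $v$ with difficulty $h'$, change only its distribution on the all-zero input, so that it favours 1 by the margin $\Delta'=\sqrt{2c_v/h'}$. Now $v$ and all its descendants have correct answer 1. Task $v$ has difficulty $h'$, and each descendant $u$ drops to the minimum difficulty $2c_u$. All other difficulties are unchanged.

**LEMMA 3.** *Suppose that an algorithm has a positive exponent on a reference crowd, and exponent at least $\tau$ after $v$ is flipped with difficulty $h'$. Let $\eta=\max\{\Delta_v,\Delta'\}^2<1$ and*
$$0<\beta<\frac{(1-\eta)\,\tau}{(h_v^{-1/2}+h'^{-1/2})^2}.$$
*On the reference crowd, the algorithm spends more than $\beta B$ on $v$ with probability tending to one as $B\to\infty$.*

PROOF. Put $p=(1+\Delta_v)/2$ and $p'=(1-\Delta')/2$. The relative entropy between the two distributions that differ is
$$I=\int_{p'}^{p}\frac{p-z}{z(1-z)}\,dz\le\frac{(\Delta_v+\Delta')^2}{2(1-\eta)}=\frac{c_v(h_v^{-1/2}+h'^{-1/2})^2}{1-\eta}.$$
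Choose $\tau'$ with $\beta I/c_v<\tau'<\tau$. On the reference crowd, the log-likelihood ratio of successive responses from this distribution is a random walk with bounded steps of mean $I$. With probability tending to one, it stays below $\tau'B$ for its first $\beta B/c_v$ steps. The output is also all zero with probability tending to one.

Let $G$ be the event that at most $\beta B$ is spent on $v$, the output is all zero, and the log-likelihood ratio of the run is at most $\tau'B$. It remains to show that $P_{\rm ref}(G)\to0$. On the flipped crowd $G$ implies an error, so
$$P_{\rm ref}(G)\le e^{\tau'B}P_{\rm flip}(\text{error})\to0 .\qquad\square$$

### 5.2 When Loops Do Not Help

**THEOREM 3.** *Under Assumptions 1–2, the following hold even when loops are allowed.*

*(a) On any workflow of depth $D$, no algorithm has a ratio below $D$ on the class of all crowds.*

*(b) If a guarantee $F$ can be attained on every workflow of depth $D$, with arbitrary positive prices, then $A(F)\le1$.*

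PROOF. In both parts we fix a large integer $r$, apply Lemma 3 as $B\to\infty$, and then let $r\to\infty$.

(a) Suppose that an algorithm has ratio $\rho$. Take a path $v_1,\dots,v_D$, set $h_{v_i}=r^{2i}$, and give every other task its minimum difficulty. Flip $v_i$ with $h'=r^{2i-1}$. The later tasks on the path become easy, so the flipped crowd has $H=(1+o(1))h'$.

Since $h'/h_{v_i}\to0$ and $\eta\to0$, Lemma 3 forces spending of at least $(1-o(1))B/\rho$ on $v_i$. All $D$ requirements apply to the same reference crowd, so $D/\rho\le1$.

(b) Fix $x_1,\dots,x_D>0$. Take $D$ phases of $r$ tasks, each task depending on the whole previous phase, with all prices equal to $r^{-2}$. Give each task of phase $i$ difficulty $x_i/r$.

Flipping one task of phase $i$ with $h'=r^{-1/2}$ produces phase difficulties that tend to $(x_1,\dots,x_i,0,\dots,0)$. Also $\eta\to0$. By Lemma 3, each task of phase $i$ must receive at least
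$$(1-o(1))\,B\,\frac{x_i}r\,F(x_1,\dots,x_i,0,\dots,0).$$
Summing over all tasks gives the required inequality at $x$. Continuity extends it to all $x\ge0$. □

Together with Theorem 1 and Corollary 1, this proves the first two results of the introduction.

The crowds in part (b) satisfy $h_{\max}/H\to0$. Applying that argument to $F(x)=1/(\rho(1+\sum_ix_i))$, whose cost is $D/\rho$, shows that the ratio $D$ persists for diffuse crowds on these densely connected workflows. So the ratio in Theorem 2 cannot be made independent of the workflow's structure.

### 5.3 When Loops Are Necessary

We now consider many pipelines sharing one budget, as when every sentence of a document has its own workflow. A loop-free algorithm might finish a few pipelines first, to learn how hard the later phases are. We defeat this by placing the later difficulty in whichever pipelines it advances last.

**THEOREM 4.** *Fix $D\ge2$, $0<\theta<1$, and a price for each phase. Consider $r^D$ disjoint pipelines of depth $D$, under Assumptions 1–2.*

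*(a) If $\rho<1$ and $r$ is large enough, no algorithm has ratio $\rho$ on $\theta$-diffuse crowds.*

*(b) If $\rho<D$ and $r$ is large enough, no loop-free algorithm has ratio $\rho$ on $\theta$-diffuse crowds.*

PROOF. For $i\le D$, let $W_1\supset\dots\supset W_i$ be sets of pipelines with $|W_j|=r^{D+1-j}$. Thus $W_1$ contains all pipelines. Define a reference crowd $P(W_1,\dots,W_i)$ as follows. For $j\le i$, task $j$ of each pipeline in $W_j$ has difficulty $r^{2j}$. Every other task has difficulty $r$. This crowd has
$$H=(1+O(1/r))\,r^{D+1+i}.$$

Flipping any task $v$ with $h'=\sqrt r\,h_v$ changes $H$ by $O(r^{2i+1/2})=O(r^{-1/2}H)$. All these crowds and their flips have $h_{\max}=O(r^{-1/2}H)$, so they are $\theta$-diffuse for large $r$. Also $\eta=O(1/r)$.

Suppose that an algorithm has ratio $\rho$. By Lemma 3, there is a sequence $\gamma_r\to0$, independent of the algorithm, with the following property. On each of these finitely many reference crowds, with probability tending to one as $B\to\infty$, every task $v$ receives more than
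$$(1-\gamma_r)\,\frac{Bh_v}{\rho H}.\tag{6}$$
Call such a run *funded*. Summing (6) over $v$ gives $\rho\ge1-\gamma_r$, which proves (a).

For (b), call a task *closed* once a response has been bought for one of its descendants. A loop-free algorithm spends nothing more on a closed task. We run the algorithm against an adversary that works in stages.

In stage $i$, the adversary responds according to $P(W_1,\dots,W_i)$. For $i<D$, the stage ends when exactly $r^{D-i}$ pipelines of $W_i$ have their $i$th task still unclosed. Those pipelines form $W_{i+1}$. Each purchase affects one pipeline, so this count cannot be skipped. Stage $D$ lasts until the algorithm stops.

The crowds of stages $i$ and $i+1$ differ only at tasks that have never been queried. Consequently, every history in which stage $i$ is played with the sets $W_1,\dots,W_i$, up to the end of that stage, has the same probability as under the fixed crowd $P(W_1,\dots,W_i)$.

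For $i<D$, say that stage $i$ *fails* if it never ends, or if it ends with a closed $i$th task in $W_i$ violating (6). Stage $D$ fails if any task finally violates (6).

Under the fixed crowd, every such failure implies an unfunded run. If the stage never ends, some task of phase $i+1$ is never queried. If a closed task violates (6), its spending is already final. There are finitely many choices of the sets, so the probability that any stage fails tends to zero as $B\to\infty$.

If no stage fails, then for each $i$ at least $(1-1/r)\,r^{D+1-i}$ tasks of phase $i$ satisfy (6), with $h_v=r^{2i}$ and $H=(1+O(1/r))r^{D+1+i}$. Each phase therefore costs at least $(1-o(1))B/\rho$, where $o(1)$ refers to $r\to\infty$. For $\rho<D$ and large $r$, the total exceeds $B$, a contradiction. □

By Corollary 1 and Theorem 4(b), the best loop-free ratio on this class tends to $D$. By Theorem 2 with $a=D-1$ and Theorem 4(a), the best ratio with loops lies between $1-o(1)$ and $1+7\sqrt{(D+1)\theta}$ when $(D+1)\theta\le1$. This proves the third result of the introduction.

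**No-Fix responses.** In [1], workers can reject a wrong input, with an unspecified advantage over chance. To model such a signal, attach to each response an independent flag, raised with probability $\frac12+\delta$ on wrong inputs and $\frac12-\delta$ on correct ones, where $\delta>0$ is unknown. The flags change the log-likelihood ratio in Lemma 3 by $O(\delta B)$. For fixed $r$, each proof above uses finitely many crowds, so we may take $\delta$ small enough for it to go through. Our algorithms can ignore the flags, so all the results also hold in this extended model.

## 6. CONCLUSIONS

For workflows with independent responses and modal correct answers, unknown difficulty costs exactly a factor $D$ in the worst case, measured against the Hoeffding exponent $1/H$. A regular guarantee is attainable on all workflows of depth $D$ exactly when $A(F)\le1$, and no loops are needed to attain it. In the limit of many pipelines with no dominant task, loops recover the whole factor $D$, while loop-free algorithms recover none of it in the worst case.

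The optimality statements concern large budgets, and Theorem 4 uses a number of pipelines exponential in $D$. We have not evaluated the algorithms on a live platform. It remains open to characterise guarantees that are not regular, and to treat crowds whose No-Fix signal has a known strength.
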